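\documentclass[prl,amsmath,amssymb,twocolumn,10pt]{revtex4-2}
\usepackage{bm}
\usepackage{hyperref}

\newcommand{\aver}[1]{\langle{#1}\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\Bi}{\operatorname{Bi}}
\newcommand{\Imn}{\operatorname{Im}}
\newcommand{\Ren}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{A short proof of the multichannel Halperin--Thouless formula
in the unitary class:\\ from an invariant contour integral to the spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Fyodorov and Le Doussal expressed the integrated density of states and the
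sum of the Lyapunov exponents of the $N$-channel Schr\"odinger operator with
complex Hermitian white-noise potential through the logarithmic derivative of
an Airy Hankel determinant. We give a short proof of their formula for every
$N$, every real energy and every nonzero disorder strength. The Riccati matrix
is started from non-Hermitian values, from which it never reaches a pole, and
these values are weighted by the cubic contour integral that represents the
determinant. One integration by parts shows that the weighted mean of its
trace is independent of the length $L$. The formula follows, with an error
$O(1/L)$ for the disorder averages per unit length, and no stationary density
has to be computed. The same identity yields the characteristic function of
the stationary Riccati trace.
\end{abstract}

\maketitle

The spectrum of a particle moving on a line in a white-noise potential has
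been known since the work of Frisch and Lloyd~\cite{FrischLloyd} and of
Halperin~\cite{Halperin}. The integrated density of states (IDOS) and the
Lyapunov exponent combine into one analytic function of the
energy~\cite{Thouless}, which for this model is the logarithmic derivative of
an Airy function. The classical derivation passes through the stationary state
of the Riccati variable $\psi'/\psi$.

With $N$ coupled channels the Riccati variable is a Hermitian matrix. Its
eigenvalues repel, escape to $-\infty$ and return from
$+\infty$~\cite{AllezDumaz,FLO}, so their stationary state is not a Gibbs
measure of the kind available for the multichannel Dirac equation at imaginary
energy~\cite{GrabschTexier}. Fyodorov and Le Doussal~\cite{FLD} nevertheless
found it in the unitary class, and deduced that Halperin's Airy function is
replaced by an $N\times N$ Hankel determinant of its derivatives. They map the
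eigenvalues to free fermions, construct left and right one-particle modes
compatible with the reinjection, and relate the two families by a Fourier
transform. The spectral quantities are then read off from the tails and the
principal-value mean of the one-point density.

Two further approaches have since appeared. Fyodorov~\cite{Fyodorov} adds an
imaginary part to the energy, finds the stationary joint density of the two
Hermitian components of the Riccati matrix, factorizes its normalization into
two contour integrals, and removes the absorption. This covers all three Dyson
classes, with the factorization argued at a physical level of rigor.
Grabsch~\cite{Grabsch} solves the stationary equation for a rotated Riccati
matrix and obtains the individual Lyapunov exponents from integrals over
positive variables. In each of these works an explicit stationary density
comes first.

We show here that the formula of Ref.~\cite{FLD} can be proved directly at
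real energy, without computing a stationary state or even knowing that one
exists. The cubic contour integral of Ref.~\cite{FLD} is used as a weight on
\emph{initial conditions}, and for holomorphic observables this weight is
invariant. The mechanism is borrowed from the complex Langevin method of
Parisi and Klauder~\cite{Parisi}, for which the scalar Airy integral is a
familiar example~\cite{GP}. The formal justification of that method is an
integration by parts, which in general can fail through boundary
terms~\cite{Aarts}. In the present problem conservation of flux supplies the
bound that justifies it. The half-space of matrices used below, and the
reduction of holomorphic stationary averages to the contour weight, also appear
in Ref.~\cite{Fyodorov}, where the reduction is a consequence of the
factorization.

Fix $N\ge1$, $T>0$ and $E\in\mathbb R$. Let $B$ be the $N\times N$ Hermitian
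Brownian motion with $\dd B_{jk}\dd B_{lm}=2T\delta_{jm}\delta_{kl}\dd x$, and
let $\aver{\cdot}$ denote the average over $B$. For the operator
$-\partial_x^2+B'(x)$ the Schr\"odinger equation reads
\begin{equation}
\dd\Psi=\Psi'\dd x,\qquad \dd\Psi'=(\dd B-E\,\dd x)\Psi .
\label{eq:schr}
\end{equation}
In the variables $(\Psi,\Psi'-B\Psi)$ this is an ordinary linear Hamiltonian
system with continuous coefficients, so it also has a pathwise meaning. We
write $\cN_L(E)$ for the number of Dirichlet levels on $[0,L]$ below $E$, and
$Y$ for the matrix solution with $Y(0)=0$, $Y'(0)=I$. Matrix norms are operator
norms, and $\Imn A=(A-A^\dagger)/2\ii$.

By Eq.~\eqref{eq:schr} the increment of $\Psi^\dagger\Psi'$ is Hermitian.
Hence, with $\Psi_\pm=\Psi\pm\ii\Psi'$, the flux
\begin{equation}
\Psi_+^\dagger\Psi_+-\Psi_-^\dagger\Psi_-=-4\Imn(\Psi^\dagger\Psi')
\label{eq:flux}
\end{equation}
is independent of $x$, and the transfer matrix defined by
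\begin{equation}
\binom{\Psi_+(x)}{\Psi_-(x)}=M_x\binom{\Psi_+(0)}{\Psi_-(0)},\qquad
M_x=\begin{pmatrix}a_x&b_x\\ c_x&d_x\end{pmatrix},
\label{eq:transfer}
\end{equation}
belongs to $U(N,N)$. By the polar decomposition in this group~\cite{MPK},
there are $\xi_1(x)\ge\dots\ge\xi_N(x)\ge0$ such that $M_x$, $a_x$ and
$r_x:=a_x^{-1}b_x$ have singular values $e^{\pm\xi_j}$, $\cosh\xi_j$ and
$\tanh\xi_j$, respectively. In particular $\|r_x\|<1$. Since
Eq.~\eqref{eq:schr} is a linear stochastic equation, $\sup_{x\le L}\|M_x\|$
has finite moments of all orders. By the Furstenberg--Kesten
theorem~\cite{FK}, $\xi_j(L)/L$ (almost surely) and $\aver{\xi_j(L)}/L$ tend
to the same constant $\gamma_j\ge0$, the $j$th Lyapunov exponent. Set
\[
\Gamma_N(E)=\sum_{j=1}^N\gamma_j,\qquad
\nu_N(E)=\lim_{L\to\infty}\frac{\aver{\cN_L(E)}}{L},
\]
and, with $s=-E/T^{2/3}$ and $\cA_-=\Ai-\ii\Bi$,
\[
\tau_N(s)=\det_{0\le j,k<N}\big[\cA_-^{(j+k)}(s)\big].
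\]

The result to be proved, Eq.~(23) of Ref.~\cite{FLD}, is the following.
\emph{For all $N\ge1$, $T>0$ and $E\in\mathbb R$, the limit $\nu_N(E)$ exists,
$\tau_N(s)\ne0$, and}
\begin{equation}
\Gamma_N(E)-\ii\pi\nu_N(E)=T^{1/3}\,\partial_s\log\tau_N(s).
\label{eq:main}
\end{equation}
Two accompanying statements of Ref.~\cite{FLD} are not needed for
Eq.~\eqref{eq:main} and are proved in End Matter. First, $\Gamma_N$ is also
the growth rate of the Dirichlet determinant:
\begin{equation}
L^{-1}\log|\det Y(L)|\longrightarrow\Gamma_N(E)\quad\text{in probability}.
\label{eq:detY}
\end{equation}
(The mode of convergence matters, as $\det Y(L)$ vanishes whenever a level
crosses $E$.) Second, the Hermitian Riccati matrix $Z=Y'Y^{-1}$, continued
through its poles, has a unique stationary law, and under that law
\begin{equation}
\big\langle e^{-\ii q\Tr Z/T^{1/3}}\big\rangle_{\rm st}
=\frac{\tau_N(s-\ii q)}{\tau_N(s)},\qquad q\ge0 .
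\label{eq:char}
\end{equation}

We begin by collecting both quantities in Eq.~\eqref{eq:main} into
$\Omega_L:=\log\det a_L$, taken continuous in $L$ with $\Omega_0=0$. Its real
part $\sum_j\log\cosh\xi_j$ is within $N\log2$ of $\sum_j\xi_j$. For the
imaginary part we use, as does Ref.~\cite{FLD}, the classical matrix
oscillation theorem~\cite{Oscillation}. It states that $\det Y$ has finitely
many zeros in $[0,L]$, and that between them the eigenvalues of $Y'Y^{-1}$ are
$\cot\theta_j(x)$, with $\theta_j$ continuous on $[0,L]$ and $\theta_j(0)=0$.
These angles cross multiples of $\pi$ only upwards, and the total number of
crossings in $(0,L)$ is $\cN_L(E)$. Thus
$0\le\sum_j\theta_j(L)-\pi\cN_L\le\pi N$.

Equation~\eqref{eq:transfer} gives $Y'-\ii Y=a_x(I-r_x)$, so that
\[
\det a_x\,\det(I-r_x)=\det Y\,\prod_j\frac{e^{-\ii\theta_j}}{\sin\theta_j}.
\]
Between its zeros $\det Y$ has a constant phase, since $\Tr Y'Y^{-1}$ is real.
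The continuous function $\Imn[\Omega_x+\Tr\log(I-r_x)]+\sum_j\theta_j$ is
therefore piecewise constant, and so it keeps its initial value $0$. Here and
below the logarithm of a matrix with spectrum in the right half-plane is the
principal one. As $|\Imn\Tr\log(I-r_x)|\le\pi N/2$, we obtain
\begin{equation}
\Big|\Omega_L-\sum_j\xi_j(L)+\ii\pi\cN_L(E)\Big|\le5N .
\label{eq:Omega}
\end{equation}
It remains to compute $\aver{\Omega_L}$.

Let $\cC$ be the outgoing contour of Ref.~\cite{FLD}, lowered by one unit. It
arrives at $-\ii$ along the ray $-\ii+e^{-2\pi\ii/3}\mathbb R_+$ and leaves
along $-\ii+\mathbb R_+$, so $\Imn\lambda\le-1$ on $\cC$. For a function $f$
of a matrix $Z$ put
\begin{equation}
\begin{aligned}
\mu[f]&=\frac1{N!}\int_{\cC^N}f(\diag\bm\lambda)\,w(\bm\lambda)\,\dd^N\lambda,\\
w(\bm\lambda)&=V(\bm\lambda)^2\prod_j e^{-(E\lambda_j+\lambda_j^3/3)/T},
\end{aligned}
\label{eq:mu}
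\end{equation}
where $V=\prod_{j<k}(\lambda_k-\lambda_j)$. The weight decays faster than any
exponential on $\cC^N$. The Airy integral
$\int_\cC e^{sy-y^3/3}\dd y=\ii\pi\cA_-(s)$~\cite{DLMF} and Andr\'eief's
identity give, as in Ref.~\cite{FLD},
\begin{equation}
\begin{aligned}
\cZ(E):=\mu[1]&=(\ii\pi)^NT^{N^2/3}\tau_N(s),\\
\mu[\Tr Z]&=-T\cZ'(E).
\end{aligned}
\label{eq:Z}
\end{equation}
These are entire functions of $E$.

The matrices sampled by $\mu$ lie in the half-space
$\cD=\{Z\in\mathbb C^{N\times N}:\Imn Z<0\}$. For $Z\in\cD$ let $\Psi$ solve
Eq.~\eqref{eq:schr} with $\Psi(0)=I$, $\Psi'(0)=Z$. If $\Imn Z\le-\eta<0$,
conservation of the flux~\eqref{eq:flux} gives
$\eta|v|^2\le|\Psi v|\,|\Psi'v|$ for every vector $v$. Hence $\Psi(x)$ is
always invertible, with $\|\Psi^{-1}\|\le\|\Psi'\|/\eta$, and the Riccati
matrix $Z_x=\Psi'\Psi^{-1}$ satisfies
\begin{equation}
\|Z_x\|\le\eta^{-1}\|M_x\|^2\,(1+\|Z\|^2).
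\label{eq:bound}
\end{equation}
It depends holomorphically on $Z$, and it stays in $\cD$ because
$\Psi^\dagger(\Imn Z_x)\Psi=\Imn Z$. It solves
$\dd Z_x=\dd B-(E+Z_x^2)\dd x$, whose generator acts on holomorphic functions
as
\[
\cL=T\sum_{j,k}\partial_{jk}\partial_{kj}
-\sum_{j,k}(E+Z^2)_{jk}\,\partial_{jk},\qquad
\partial_{jk}=\frac{\partial}{\partial Z_{jk}} .
\]

Call $f$ \emph{admissible} if it is holomorphic on $\cD$, invariant under
unitary conjugation, and has bounded first and second derivatives. The central
step is that, \emph{for every admissible $f$ and every $x\ge0$,}
\begin{equation}
\mu\big[\aver{f(Z_x)}\big]=\mu[f],
\label{eq:inv}
\end{equation}
where on the left $\mu$ acts on the initial value $Z$.

To prove this, put $u(x,Z)=\aver{f(Z_x)}$. It\^o's formula gives
$\partial_xu=\aver{\cL f(Z_x)}$, and both $f$ and $\cL f$ grow at most
quadratically. By Eq.~\eqref{eq:bound} and dominated convergence, $u$ and
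$\partial_xu$ are jointly continuous and holomorphic in $Z$, and for bounded
$x$ they are $O(1+\|Z\|^4)$ on $\{\Imn Z\le-\frac12\}$. By Cauchy's formula
the $Z$-derivatives of $u$ are also jointly continuous, and obey the same bound
on $\{\Imn Z\le-1\}$. We may therefore apply It\^o's formula to $u(L-x,Z_x)$.
This is a martingale by the Markov property, so its drift vanishes, which is
the backward equation $\partial_xu=\cL u$.

The law of $B$ is invariant under unitary conjugation, hence so is $u$. On
invariant functions of a Hermitian matrix the Laplacian
$\sum\partial_{jk}\partial_{kj}$ has the radial form
$V^{-2}\sum_j\partial_{\lambda_j}V^2\partial_{\lambda_j}$~\cite{Dyson}. At a
diagonal matrix the drift term of $\cL$ is
$-\sum_j(E+\lambda_j^2)\partial_{\lambda_j}$. Applying the radial form to
$H\mapsto u(x,H-\ii I)$, we find at $Z=\diag\bm\lambda$
\begin{equation}
w\,\partial_xu=w\,\cL u
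=T\sum_j\partial_{\lambda_j}\big(w\,\partial_{\lambda_j}u\big),
\label{eq:div}
\end{equation}
first for $\bm\lambda\in(\mathbb R-\ii)^N$ and then, by analytic continuation,
whenever all $\Imn\lambda_j<0$. Now integrate over $\cC^N$. The right side is
a total derivative, and there are no boundary terms because the derivatives of
$u$ grow only polynomially. Thus $\partial_x\mu[u]=0$, which proves
Eq.~\eqref{eq:inv}.

We need just two admissible functions, $\Tr Z$ and $g(Z)=\Tr\log(I+\ii Z)$.
The second is admissible because the Hermitian part of $I+\ii Z$ exceeds $I$,
so that $\|(I+\ii Z)^{-1}\|\le1$. Let $S=(I-\ii Z)(I+\ii Z)^{-1}$, a strict
contraction for $Z\in\cD$. The matrix $\Psi_+(L)$ can be written in two ways,
\[
a_L(I+r_LS)(I+\ii Z)=(I+\ii Z_L)\Psi(L).
\]
Take logarithms of the determinants, continuously from $L=0$, and use
$\partial_x\log\det\Psi=\Tr Z_x$:
\begin{multline*}
\Omega_L+\Tr\log(I+r_LS)+g(Z)\\
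=g(Z_L)+\int_0^L\Tr Z_x\,\dd x .
\end{multline*}
At $Z=\diag\bm\lambda$ with $\bm\lambda\in\cC^N$, the matrix $S$ is diagonal
and $1-|S_{jj}|^2=-4\Imn\lambda_j/|1+\ii\lambda_j|^2$. Since $\|r_L\|<1$,
\begin{equation}
|\Tr\log(I+r_LS)|\le\frac{N}{1-\|S\|}\le N\max_j|1+\ii\lambda_j|^2
\label{eq:rest}
\end{equation}
for every $L$ and every realization of the potential. By
Eqs.~\eqref{eq:bound} and~\eqref{eq:rest} we may average the logarithmic
identity over $B$ and apply $\mu$. The term $\Omega_L$ does not depend on $Z$.
By Eq.~\eqref{eq:inv} the two terms containing $g$ cancel, and the integral
becomes $L\mu[\Tr Z]$. We arrive at the exact relation
\begin{equation}
\cZ\aver{\Omega_L}=-LT\cZ'-\mu\big[\aver{\Tr\log(I+r_LS)}\big].
\label{eq:exact}
\end{equation}
Its last term is bounded uniformly in $L$ by Eq.~\eqref{eq:rest}. Wherever
$\cZ(E)\ne0$, Eq.~\eqref{eq:Omega} therefore gives
\begin{equation}
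\frac1L\Big\langle\sum_j\xi_j(L)-\ii\pi\cN_L(E)\Big\rangle
=-T\frac{\cZ'(E)}{\cZ(E)}+O(1/L),
\label{eq:rate}
\end{equation}
with a constant depending on $N$, $T$ and $E$. As
$-T\partial_E=T^{1/3}\partial_s$, the limit $L\to\infty$ is
Eq.~\eqref{eq:main}.

Finally, $\cZ$ has no real zero. The determinant $\tau_N$ is the Wronskian of
$\cA_-,\dots,\cA_-^{(N-1)}$. If it vanished identically, $\cA_-$ would solve a
linear differential equation with constant coefficients, whereas $\Bi(s)$ grows
faster than any exponential as $s\to+\infty$. The zeros of $\cZ$ are thus
isolated. Just to the right of a real zero $E_0$ of order $m$,
Eq.~\eqref{eq:rate} would give $\Gamma_N(E)=-Tm/(E-E_0)+O(1)<0$, which is
impossible. This completes the proof of Eqs.~\eqref{eq:main}
and~\eqref{eq:rate} at every real energy.

To summarize, the Airy Hankel formula follows from flux conservation, the
oscillation theorem and the integration by parts in Eq.~\eqref{eq:div}. The
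proof also accounts for the choice of contour. Of the three sectors in which
$e^{-\lambda^3/3T}$ decays, exactly two meet the lower half-plane, and $\cC$
joins them. The argument does not produce the stationary densities of
Refs.~\cite{FLD,Fyodorov,Grabsch}. Nor have we re-examined the finite-length
counting statistics of Ref.~\cite{FLD}, or its asymptotic analysis of $\tau_N$
in the Lifshitz tail and at the large-$N$ edge.

\section*{End Matter}

We prove Eqs.~\eqref{eq:detY} and~\eqref{eq:char}. Both concern Hermitian
Riccati matrices, which do have poles, so we first show that at a given length
a pole is unlikely to be near.

\medskip
\noindent\textit{A. Avoiding the poles at a fixed length.}---
For any matrix $S$ with $\|S\|\le1$, take the solution with $\Psi_+(0)=I$ and
$\Psi_-(0)=S$. Then $\Psi_+(x)=a_x(I+r_xS)$ is invertible, and
$S_x=\Psi_-\Psi_+^{-1}$ is a Markov process depending continuously on $S$. By
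Eq.~\eqref{eq:flux} it preserves both the closed unit ball and the unitary
group. We have $I+S_x=2\Psi\Psi_+^{-1}$, which equals $2(I+\ii Z_x)^{-1}$ when
$\Psi$ is invertible. For unitary $S$ this is the Cayley form of the Hermitian
Riccati process continued through its poles~\cite{FLD}. We claim that
\begin{equation}
\lim_{\varepsilon\to0}\ \sup_{\|S\|\le1,\ x\ge1}
\Pr\big\{|\det(I+S_x)|\le\varepsilon\big\}=0 .
\label{eq:tight}
\end{equation}
By the Markov property it suffices to take $x=1$.

Fix $S$. We average over the mean of the potential, a standard device of
spectral averaging. On $[0,1]$ write $B(x)=B_0(x)+x\chi I$, where the Gaussian
variable $\chi=N^{-1}\Tr B(1)$ is independent of $B_0$. Given $B_0$,
$\det\Psi(1)$ is an entire function of $z=E-\chi$. It does not vanish for
$\Imn z>0$, because for $\psi=\Psi v$ with $v\ne0$,
\[
\Imn(\psi^\dagger\psi')(1)
=\Imn(\psi^\dagger\psi')(0)-\Imn z\int_0^1|\psi|^2\dd x<0 .
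\]
Its zeros are therefore isolated, and $\det(I+S_1)\ne0$ almost surely.
Consequently the continuous functions
$S\mapsto\aver{e^{-n|\det(I+S_1)|}}$ decrease to $0$ on the compact unit ball
as $n\to\infty$. By Dini's theorem they do so uniformly, which gives
Eq.~\eqref{eq:tight}.

\medskip
\noindent\textit{B. Growth of the Dirichlet determinant.}---
The solution $Y$ corresponds to $S=-I$, and
$2Y(L)=\ii(I+S_L)\,a_L(I-r_L)$. Hence
\begin{multline*}
\log|\det Y(L)|-\Ren\Omega_L+N\log2\\
=\log|\det(I+S_L)|+\log|\det(I-r_L)| .
\end{multline*}
Both terms on the right are at most $N\log2$. By Eq.~\eqref{eq:tight} the
first is bounded in probability, uniformly in $L\ge1$. For the second, note
that the solution with $\Psi_+(L)=0$, $\Psi_-(L)=I$ obeys
$\Psi_+(0)=-r_L\Psi_-(0)$. The reflection $x\mapsto L-x$ preserves the law of
the potential and exchanges $\Psi_+$ with $\Psi_-$. Thus $-r_L$ has the law of
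$S_L$ started from $S=0$, and Eq.~\eqref{eq:tight} applies again. Together
with Eq.~\eqref{eq:Omega}, this shows that $\log|\det Y(L)|-\sum_j\xi_j(L)$ is
bounded in probability, and Eq.~\eqref{eq:detY} follows.

\medskip
\noindent\textit{C. The stationary characteristic function.}---
By Eq.~\eqref{eq:tight} there is a closed ball $K$ of Hermitian matrices such
that $\Pr\{Z_1\in K\}\ge\frac12$ for every unitary initial value $S$. On
Hermitian matrices $Z_x$ is a nondegenerate Brownian motion with a smooth
drift. When killed on leaving a larger ball it has a continuous, strictly
positive transition density. The law of $Z_2$ therefore dominates a fixed
positive multiple of Lebesgue measure on $K$, whatever the initial value. This
is Doeblin's condition. It implies that there is a unique stationary law, and
that the law of $S_x$ converges to it in total variation from every unitary
$S$~\cite{MeynTweedie}. By Eq.~\eqref{eq:tight} the stationary law gives no
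weight to the poles.

Let $f$ be admissible, and also bounded and continuous on the closure of $\cD$.
Write a point of $\cD$ as $X-\ii A$ with $X$ Hermitian and $A>0$, and start the
Riccati flow from $X+\zeta A$. For a fixed potential $Z_x$ is rational in
$\zeta$. Hence $f(Z_x)$ is bounded and holomorphic for $\Imn\zeta<0$, and
continuous up to the real axis except at finitely many points. Poisson's
formula at $\zeta=-\ii$, averaged over $B$, gives
\[
u(x,X-\ii A)=\int_{\mathbb R}\frac{u(x,X+tA)}{\pi(1+t^2)}\,\dd t .
\]
The initial values on the right are Hermitian, so
$u(x,Z)\to\aver{f}_{\rm st}$ boundedly on $\cD$ as $x\to\infty$. Passing to the
limit in Eq.~\eqref{eq:inv}, we obtain
\begin{equation}
\aver{f}_{\rm st}=\mu[f]/\cZ(E).
\label{eq:stat}
\end{equation}
For $q\ge0$ the function $f(Z)=e^{-\ii q\Tr Z/T^{1/3}}$ satisfies these
hypotheses, and $\mu[f]=\cZ(E+\ii qT^{2/3})$. By Eq.~\eqref{eq:Z}, this proves
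Eq.~\eqref{eq:char}.

\end{document}
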